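# From $N$ Workers to One: Limits of Basis Averaging in Low-Rank Refresh with Small Oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank distributed optimizers must periodically agree on a subspace. TSR-Adam does this in one round: each of $N$ workers computes a basis with $r+p$ columns, and the bases are averaged. The resulting approximation error $\Delta$ appears as a floor in its convergence bound. We determine how small any local computation can make this error.

We consider a well-conditioned $m\times m$ gradient of rank $r$ with independent Gaussian noise. All workers use the same arbitrary rule to produce a normalized basis, with shared randomness but no warm start. Let $v$ be the order of one worker's squared error, and assume that $m\ge 9r$, $1\le v\le r$, and $p+1$ is at most a small constant times $r$. We prove that the minimax expected error is

$$\Theta\Big(\frac vN+\frac{v^2}{p+v}\Big).$$

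For $p\le v$, any number of workers therefore improves on a single worker by only a constant factor. We also prove that re-orthonormalizing the average does not restore linear speedup. For $N\le v/(p+1)$, the entire span of the average misses some gradient direction, with constant probability, by as much as one worker does, up to a constant factor.

## 1 Introduction

Data-parallel training averages gradients so that $N$ workers reduce the noise variance by a factor $N$. Low-rank methods aim to keep this benefit while sending fewer bytes. TSR-Adam, due to Dang et al. [1], synchronizes only a core $U^\top GV\in\mathbb R^{r\times r}$ on ordinary steps. Its accuracy then depends on the bases $U$ and $V$.

To keep peak traffic low, TSR-Adam refreshes these bases by running a randomized range finder on each worker and averaging the results. The stationarity theorem in [1] treats the error $\Delta$ of this refresh as given. The authors expect it to be small because gradients have low intrinsic dimension.

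However, a subspace has many bases, and bases of nearby subspaces can cancel when averaged. Earlier work shows this cancellation for independent random signs [2], and avoids it by first distributing a reference basis [3]. TSR-Adam lies between these cases, since its workers share a random sketch but no reference.

This leaves two questions. Can a better local rule remove the cancellation? If not, can the average be repaired afterwards? We answer both in the Gaussian model of Section 3.2 (Table 1).

**Table 1.** Worst-case expected errors under the assumptions of Section 3.2. Here $\delta^2=v/r$, and $\theta_1$ is the largest angle from a gradient direction to the computed column space.

| Refresh | Squared Frobenius error | $\sin^2\theta_1$ |
|---|---|---|
| SVD on one worker | $O(v)$ | $O(\delta^2)$ |
| Dense all-reduce, then SVD | $O(v/N)$ | $O(\delta^2/N)$ |
| Basis averaging, best local rule | $\Theta\big(\frac vN+\frac{v^2}{p+v}\big)$ | $\Omega\big(\frac{\delta^2}N\min\{N,1+\frac v{p+1}\}\big)$ |
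| The same, with any repair inside its span | $\Omega\big(\frac vN(1+\delta^2\log\min\{N,\frac r{p+1}\})\big)$ | same lower bound |

Our contributions, all within this model, are the following.

- **The exact order of the approximation floor.** We prove matching bounds in the noise level, the oversampling and the number of workers. The effective number of workers is of order $\min\{N,1+p/v\}$.
- **A lower bound that survives post-processing.** We bound from below every principal angle between the gradient and the span of the averaged basis. No rescaling, truncation or re-orthonormalization affects this bound.
- **A quantitative cause of the loss.** For every rule, continuous or not, the mean message nearly vanishes on a number of gradient directions that grows with $v$. The workers' noise does not cancel along with it.

## 2 Related Work

**Subspace refresh in low-rank training.** GaLore [4] refreshes by an SVD of the gradient. PowerSGD [5] orthogonalizes between two successive all-reduces. TSR-Adam instead runs the range finder of [6] locally and communicates once. Kacham and Woodruff [7] prove round lower bounds for matrix recovery from linear measurements, a model that excludes nonlinear local steps such as QR. Thomas [8] finds, on a Pythia checkpoint, that top-$r$ subspaces from disjoint minibatches differ by a constant fraction of the maximum distance. This suggests that $v\gg p$ occurs in practice.

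**Averaging local eigenspaces.** The closest lower bound is due to Garber, Shamir and Srebro [2]. They show that averaging leading eigenvectors with independent random signs is no better than using one machine. Their argument does not cover signs coordinated through a shared seed. Charisopoulos, Benson and Damle [3] align local bases to one worker's basis and match the centralized error up to a second-order term. Fan et al. [9] average projectors instead, and FedRot-LoRA [10] studies alignment for federated adapters.

Dym, Lawrence and Siegel [11] prove that continuous canonicalization under orthogonal groups is impossible in general. That qualitative result allows a randomized rule whose discontinuities rarely matter. Our bounds apply to all such rules and measure the estimation error itself.

## 3 Method

### 3.1 Background: The TSR Refresh

Let $k=r+p$. Worker $i$ computes $Q_i\in\mathbb R^{m\times k}$ from its gradient $G_i$ and sets $B_i=Q_i^\top G_i$. Bars denote averages over workers. After all-reducing $\bar Q$ and $\bar B$, Algorithm 1 of [1] takes the top $r$ left and right singular vectors $\widetilde U_r,\widetilde V_r$ of $\bar B$. The new bases and their error for the true gradient $G$ are

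$$U=\bar Q\widetilde U_r,\qquad V=\widetilde V_r,\qquad \Delta=\|UU^\top GVV^\top-G\|_F^2. \tag{1}$$

The stationarity bound in [1, Theorem 1] contains the time average of $\Delta$ with a coefficient of at least $4$.

### 3.2 Problem Formulation

Write $s_1\ge s_2\ge\cdots$ for singular values and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants.

**Assumption (Gradient and noise).** The true gradient belongs to the set $\mathcal G$ of $m\times m$ matrices of rank $r$ whose nonzero singular values lie in $[1/2,2]$. Worker $i$ sees $G_i=G+\sigma Z_i$, where the $Z_i$ are independent standard Gaussian matrices. Put

$$\delta=\sigma\sqrt m,\qquad v=r\delta^2,\qquad \Phi=\frac{v^2}{p+v}.$$

**Assumption (Local rule).** All workers apply the same measurable map to their own gradient, a shared seed and i.i.d. private coins. The seed and coins are independent of $G$ and of the noise. The output $Q_i\in\mathbb R^{m\times k}$ satisfies $s_1(Q_i)=s_r(Q_i)=1$.

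This class contains every procedure that returns $k$ orthonormal columns. In particular, it contains the TSR rule with any number of local power iterations and any QR convention.

**Assumption (Parameters).** We have $N\ge2$, $m\ge9r$, $1\le v\le r$ and $1\le p+1\le c_0r$, where $c_0=10^{-5}$.

### 3.3 Polar Refresh

The upper bound changes only the local step. Let $\operatorname{pol}(A)$ be the matrix obtained from $A$ by replacing each nonzero singular value with $1$.

> **Algorithm 1: Polar refresh**
> 1. Draw a shared standard Gaussian $\Omega\in\mathbb R^{m\times k}$.
> 2. Worker $i$ computes the projector $P_i$ onto the top $r$ left singular vectors of $G_i$.
> 3. It sets $Q_i=\operatorname{pol}(P_i\Omega)$ and $B_i=Q_i^\top G_i$.
> 4. All-reduce $\bar Q$ and $\bar B$, and form $U,V$ by (1).

### 3.4 Error Analysis

The proofs are in Appendix B.

**Theorem 1 (Optimal approximation floor).** Under the three assumptions,

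$$c\Big(\frac vN+\frac{v^2}{p+v}\Big)\le\inf_{\text{rule}}\ \sup_{G\in\mathcal G}\ \mathbb E\Delta\le C\Big(\frac vN+\frac{v^2}{p+v}\Big).$$

Algorithm 1 attains the upper bound.

The matrix $U$ in (1) need not be orthonormal, so one might hope that a final QR step repairs it. The next theorem depends only on the column space $\operatorname{col}\bar Q$. Let $\Pi$ project onto this space, let $U_\star$ be an orthonormal basis of $\operatorname{col}G$, and define $\sin\theta_j=s_j((I-\Pi)U_\star)$.

**Theorem 2 (Lower bound after post-processing).** Under the three assumptions, there is a distribution on $\mathcal G$ such that, for every rule and every $j\le r$, with probability at least $c$,

$$\sin^2\theta_j\ge c\,\frac{\delta^2}N\min\Big\{N,\ 1+\frac v{j+p}\Big\}. \tag{2}$$

Consequently, every estimate $\widehat G$ with columns in $\operatorname{col}\bar Q$ satisfies

$$\mathbb E\|\widehat G-G\|_F^2\ge c\,\frac vN\Big(1+\delta^2\log\min\Big\{N,\frac r{p+1}\Big\}\Big). \tag{3}$$

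**Remark 1 (Reading the bounds).**

- **Statistical error.** The term $v/N$ is also present with dense synchronization.
- **Cancellation floor.** The term $\Phi$ does not decrease with $N$, although $G$ has rank exactly $r$.
- **Lost directions.** In (2), the directions with $j+p\le v/N$ gain only a constant factor from averaging.

## 4 Implications

**Low rank does not by itself make the floor vanish.** Suppose that $\delta$ is a fixed small constant, so that each worker already sees the subspace well, and that $p$ is fixed. As $r$ grows, Theorem 1 gives a worst-case $\mathbb E\Delta$ of order $\|G\|_F^2$ for every $N$. Linear speedup for (1) requires $p$ of order $Nv$ when $N$ is large.

**Re-orthonormalization leaves a polynomial gap.** In the same regime, (2) shows that the worst direction improves by only a constant factor until $N$ is of order $r$. In Frobenius norm, (3) gives an excess factor of order $\log\min\{N,r\}$.

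**A second round avoids the obstruction.** Let worker 1 broadcast its top $r$ right singular vectors $V_1$, and then all-reduce $G_iV_1$. This is an ordinary power step. If $\sigma\|Z_1\|\le1/8$, then (9) below gives $s_r(GV_1)\ge1/3$. The span of $\bar GV_1=GV_1+\sigma\bar ZV_1$ therefore has $\sin\theta_1\le3\sigma\|\bar Z\|$. For $\delta\le1/24$, this is at most $9\delta/\sqrt N$ with probability at least $1-2e^{-m/2}$, without oversampling.

**Scope.** The lower bounds concern refresh error and do not assert that training diverges. They do not cover warm starts, worker-specific rules or unnormalized messages. The constants are unoptimized, and the value of $c_0$ makes these large-rank statements. We do not know whether Theorem 2 is tight.

## 5 Conclusion

Under Gaussian noise and the stated parameter conditions, the best common local rule gives the TSR refresh an error of order $v/N+v^2/(p+v)$. A polar normalization attains this order. With small oversampling, neither more local computation nor a repair within the averaged span recovers linear speedup.

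---

**Road Map.** Appendix A credits the ideas we borrow and states the standard results we use. In Appendix B, Parts 1–3 prove the lower bound of Theorem 1, Parts 4–5 prove Theorem 2, and Part 6 analyzes Algorithm 1.

## A Related Techniques

**Borrowed ideas.** Lemma 1 quantifies the classical fact that real subspaces cannot be oriented continuously. The use of topology to force small eigenvalues goes back at least to Vafa and Witten [12], and our cutoff is the usual IMS localization. Lemma 3 is a matrix analogue of Kolmogorov–Rogozin anti-concentration, and its proof uses the quadratic matrix equation of [13]. The polar factor of a Gaussian projection is the rounding map of [14]. Polar normalization against a fixed matrix is studied in [15].

**Notation.** For a $k\times r$ or $r\times k$ matrix, $\underline s_J$ is the $J$-th smallest of its $r$ singular values. We write $\|A\|_{(J)}=\sum_{j\le J}s_j(A)$ and $\|A\|_4^4=\sum_js_j(A)^4$. The number of singular values of $A$ that are at least $a$ is $n_a(A)$. Weyl's inequality gives $n_{a+b}(A+B)\le n_a(A)+n_b(B)$.

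**Standard results.**

- **(F1) Gaussian Poincaré inequality.** A Lipschitz function $g$ of a standard Gaussian vector satisfies $\operatorname{Var}g\le\mathbb E|\nabla g|^2$.
- **(F2) Extreme singular values [16].** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $s_1>\sqrt a+\sqrt b+u$ and $s_b<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$.
- **(F3) Small singular values [6, Proposition 10.4].** For an $a\times k$ standard Gaussian matrix with $\ell=k-a+1\ge6$, and for $u\ge1$, we have $\Pr[s_a\le\ell/(e\sqrt k\,u)]\le u^{-5}$.
- **(F4) Daleckii–Krein formula [17].** Let $g$ be smooth and $H$ symmetric with eigenvalues $\lambda_a$. In an eigenbasis, the derivative of $g(H)$ multiplies entry $(a,b)$ of the perturbation by $(g(\lambda_a)-g(\lambda_b))/(\lambda_a-\lambda_b)$. For equal eigenvalues this is read as $g'(\lambda_a)$.
- **(F5) Hoeffding's comparison [18].** The expectation of a convex function of a sum of matrices sampled without replacement is at most its value for sampling with replacement.

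## B Detailed Error Analysis

### B.1 Part 1: Sign symmetry forces small singular values

Call $M:\mathbb R^{d\times r}\to\mathbb R^{k\times r}$ *column-odd* if $M(xS)=M(x)S$ for every diagonal sign matrix $S$. Below, $\partial_\mu$ ranges over the coordinates of $x$.

**Lemma 1.** Let $M$ be bounded, Lipschitz and column-odd. Suppose that, almost everywhere,

$$\sum_\mu\partial_\mu M^\top\partial_\mu M\preceq\Lambda I,\qquad \sum_\mu\partial_\mu M\,\partial_\mu M^\top\preceq\Lambda I.$$

Then, for standard Gaussian $x$ and $1\le J\le r/2$,

$$\mathbb E\,\underline s_J(M(x))^2\le100\,\Lambda\,\frac{2J+p}r.$$

*Proof.* **Step 1: Complete $M$ to an orthonormal frame.** Put $\tau^2=64\Lambda(2J+p)/r$. Choose a smooth odd function $\phi$ with $\phi=\pi/2$ on $[\tau,\infty)$ and $|\phi'|\le2/\tau$. Define

$$H=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad K=\big(\sin\phi(H)+\cos\phi(H)\big)\begin{pmatrix}0\\I_r\end{pmatrix}.$$

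If $M=\sum_js_ja_jb_j^\top$ is an SVD, then

$$K=\sum_j\begin{pmatrix}\sin\phi(s_j)\,a_j\\ \cos\phi(s_j)\,b_j\end{pmatrix}b_j^\top.$$

Thus $K$ has orthonormal columns. Let $\psi$ be its vector of $r\times r$ minors. The Cauchy–Binet formula gives $|\psi|=1$.

Set $\chi=(\underline s_J(M)-\tau)_+$. This function is invariant under column sign changes, and $|\nabla\chi|^2\le\Lambda$. Both $\chi$ and $\psi$ are bounded and Lipschitz.

**Step 2: Bound the energy from below.** Where $\chi>0$, the lower block of $K$ has rank less than $J$. A coordinate of $\chi\psi$ therefore vanishes identically if its minor uses $J$ or more lower rows.

We have $K(xS)=\operatorname{diag}(I_k,S)K(x)S$. So a minor is odd in column $i$ of $x$ unless it uses lower row $i$. Every nonzero coordinate of $\chi\psi$ is thus odd in at least $r/2$ columns. Apply (F1) separately in each such column and sum. Since $|\psi|=1$, this gives

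$$\frac r2\,\mathbb E\chi^2\le\mathbb E|\nabla(\chi\psi)|^2=\mathbb E|\nabla\chi|^2+\mathbb E\big[\chi^2|\nabla\psi|^2\big]. \tag{4}$$

**Step 3: Bound the energy from above.** Differentiating the wedge product of the columns of $K$, and using $\operatorname{tr}(K^\top\partial_\mu K)=0$, gives

$$|\partial_\mu\psi|^2=\|(I-KK^\top)\partial_\mu K\|_F^2=\tfrac12\|\partial_\mu(KK^\top)\|_F^2.$$

The SVD expression for $K$ gives

$$2KK^\top-I=\operatorname{diag}(-I_k,I_r)\cos2\phi(H)+\sin2\phi(H).$$

Each $g\in\{\cos2\phi,\sin2\phi\}$ is $(4/\tau)$-Lipschitz and takes a single value on $\{|s|\ge\tau\}$. Let $\Pi_\tau$ be the spectral projector of $H$ for $(-\tau,\tau)$. Where $\chi>0$, its rank is at most $2J+p$. There, (F4) and $\sum_\mu(\partial_\mu H)^2\preceq\Lambda I$ give

$$\sum_\mu\|\partial_\mu g(H)\|_F^2\le\frac{32}{\tau^2}\sum_\mu\|\Pi_\tau\partial_\mu H\|_F^2\le\frac{32\Lambda(2J+p)}{\tau^2}.$$

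Hence $|\nabla\psi|^2\le16\Lambda(2J+p)/\tau^2=r/4$ wherever $\chi>0$.

**Step 4: Conclude.** By (4), $\mathbb E\chi^2\le4\Lambda/r$. Now use $\underline s_J\le\tau+\chi$ and the triangle inequality in $L^2$. ∎

### B.2 Part 2: The hard distribution

In Parts 2–5 we condition on the shared seed. All bounds are uniform in its value.

**Step 1: Define the gradient.** Let $X,Y\in\mathbb R^{m\times r}$ be independent standard Gaussian matrices, and stack them into $x\in\mathbb R^{2m\times r}$. Let $\operatorname{cl}$ clip singular values at $1$. It is the Euclidean projection onto a convex set, so it is $1$-Lipschitz. Define

$$G(x)=2\operatorname{cl}\Big(\frac X{2\sqrt m}\Big)\operatorname{cl}\Big(\frac{2Y}{\sqrt m}\Big)^\top,\qquad U_\star(x)=\operatorname{cl}\Big(\frac{2X}{\sqrt m}\Big).$$

In Frobenius norm, these maps have Lipschitz constants at most $\sqrt{17/m}$ and $2/\sqrt m$. They satisfy $G(xS)=G(x)$ and $U_\star(xS)=U_\star(x)S$.

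Let $\mathcal A$ be the event that all singular values of $X/\sqrt m$ and $Y/\sqrt m$ lie in $[1/2,3/2]$. By (F2), $\Pr(\mathcal A^c)\le4e^{-m/72}$. On $\mathcal A$,

$$G=X\operatorname{pol}(Y)^\top/\sqrt m\in\mathcal G,$$

and $U_\star$ is an orthonormal basis of $\operatorname{col}G$. The hard distribution is the law of $G$ conditioned on $\mathcal A$. We work with the unconditioned $x$ and intersect our events with $\mathcal A$.

**Step 2: No direction can be learned too accurately.**

**Lemma 2.** Let $\mathcal W$ be a subspace of dimension at most $2r$, computed from the gradients and coins of $n$ workers. With probability at least $1-5e^{-m/72}$, the event $\mathcal A$ holds and the smallest angle between $\mathcal W$ and $\operatorname{col}G$ has sine at least $\delta/(7\sqrt n)$.

*Proof.* We may generate the data from $X\operatorname{pol}(Y)^\top/\sqrt m$, since this changes nothing on $\mathcal A$. Given $Y$, multiply the mean of the $n$ gradients by $\sqrt m\operatorname{pol}(Y)$. The result is a sufficient statistic for $X$. It equals $X$ plus independent Gaussian noise with entrywise standard deviation $\epsilon=\delta/\sqrt n\le1$. Conditionally on $Y$, the data and the coins,

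$$X=\widehat X+\frac\epsilon{\sqrt{1+\epsilon^2}}\,\Xi,$$

where $\widehat X$ is fixed and $\Xi$ is standard Gaussian.

Project onto the orthogonal complement of $\mathcal W+\operatorname{col}\widehat X$, which has dimension at least $2m/3$. By (F2), except with probability $e^{-m/72}$, the projected $X$ has smallest singular value at least

$$\frac\epsilon{\sqrt2}\Big(\sqrt{2/3}-\frac13-\frac16\Big)\sqrt m\ge0.22\,\epsilon\sqrt m.$$

Divide by $\|X\|\le\frac32\sqrt m$. ∎

**Step 3: The mean message is smooth.** Let $\mathcal Q(G)=\mathbb E[Q_1\mid G]$. Its derivative in entry $\nu$ of $G$ is $\sigma^{-1}\mathbb E[Q_1(Z_1)_\nu]$. The constant $1$ and the entries of $Z_1$ are orthonormal in $L^2$. For $|u|,|z|\le1$, Bessel's inequality therefore gives

$$\sum_\nu|\partial_\nu\mathcal Q^\top u|^2\le\frac{1-|\mathcal Q^\top u|^2}{\sigma^2},\qquad \sum_\nu|\partial_\nu\mathcal Q\,z|^2\le\frac1{\sigma^2}.$$

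Define

$$M(x)=\mathcal Q(G(x))^\top U_\star(x),\qquad E=I-M^\top M.$$

The map $M$ is Lipschitz and column-odd, and $\|M\|\le1$.

Composition with $G(x)$ multiplies the two sums above by at most $17/m$. For a fixed vector of norm at most one, its image under $U_\star(x)$ or $U_\star(x)^\top$ has a Jacobian of rank at most $m$ and norm at most $2/\sqrt m$. The squared Frobenius norm of that Jacobian is at most $4$. The product rule now gives

$$\sum_\mu\partial_\mu M^\top\partial_\mu M\preceq\frac{34}{\delta^2}E+8I,\qquad \sum_\mu\partial_\mu M\,\partial_\mu M^\top\preceq\Big(\frac{34}{\delta^2}+8\Big)I. \tag{5}$$

Lemma 1 with $\Lambda=42/\delta^2$ yields

$$\mathbb E\,\underline s_J(M)^2\le C\,\frac{J+p}v\qquad(1\le J\le r/2). \tag{6}$$

### B.3 Part 3: The lower bound in Theorem 1

**Step 1: Smooth further.** The bound (6) is uninformative when $p\gg v$, so we apply Lemma 1 at a larger noise scale. Put

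$$J=\lceil c_0(p+v)\rceil,\qquad t^2=400(2J+p)/r.$$

The parameter assumptions give $J\le p+v$, $2J+p\le7c_0r$ and $8t^2\le1/4$.

Let $x'=x\cos t+\xi\sin t$, where $\xi$ is an independent standard Gaussian. Set $M_t(x)=\mathbb E_\xi M(x')$. This map is column-odd. Bessel's inequality, used as in Part 2, verifies the hypotheses of Lemma 1 with $\Lambda=\cot^2t\le t^{-2}$. Thus $\mathbb E\,\underline s_J(M_t)^2\le1/4$, and

$$\mathbb E\|I-M_t^\top M_t\|_{(J)}\ge3J/4.$$

**Step 2: Return to the original scale.** Apply (F1) in $\xi$ to $M(x')y$ for each fixed $y$, and use (5). This gives

$$I-M_t^\top M_t\preceq\Big(1+\frac{34t^2}{\delta^2}\Big)\mathbb E_\xi E(x')+8t^2I.$$

The norm $\|\cdot\|_{(J)}$ is convex and is monotone on positive semidefinite matrices. Since $x'$ is standard Gaussian,

$$\mathbb E\|E\|_{(J)}\ge\frac{J/2}{1+34t^2/\delta^2}\ge10^{-5}\,\frac{Jv}{p+v}.$$

The event $\mathcal A^c$ contributes at most $4Je^{-m/72}$. This is less than half of the right side, because $v/(p+v)\ge1/m$ and $m\ge9\cdot10^5$. Therefore

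$$\mathbb E\big[\|E\|_{(J)}\mathbf 1_{\mathcal A}\big]\ge cJv/(p+v). \tag{7}$$

**Step 3: Convert shrinkage into error.** Fix $x\in\mathcal A$. We have $0\preceq UU^\top\preceq\bar Q\bar Q^\top\preceq I$, and $V$ is orthonormal. Hence

$$\Delta=\|(I-UU^\top)GVV^\top\|_F^2+\|G(I-VV^\top)\|_F^2\ge\|(I-UU^\top)G\|_F^2.$$

Let $y_1,\dots,y_J$ be top orthonormal eigenvectors of $E$, with eigenvalues $e_j$, and put $u_j=U_\star y_j$. Since $s_r(G)\ge1/2$,

$$\Delta\ge\frac14\sum_{j\le J}\big(1-|\bar Q^\top u_j|^2\big)^2.$$

Given $x$, the $Q_i$ are i.i.d. contractions. So $\mathbb E[1-|\bar Q^\top u_j|^2\mid x]\ge(1-1/N)e_j\ge e_j/2$. Jensen's inequality gives $\mathbb E[\Delta\mid x]\ge\|E\|_{(J)}^2/(16J)$. With (7),

$$\mathbb E[\Delta\mathbf 1_{\mathcal A}]\ge cJv^2/(p+v)^2\ge c\Phi.$$

**Step 4: Add the statistical term.** Lemma 2 with $\mathcal W=\operatorname{col}U$ and $n=N$ shows that, with probability at least $1/2$, $\mathcal A$ holds and $\Delta\ge v/(196N)$. Together with Step 3, this proves the lower bound. ∎

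### B.4 Part 4: Independent matrices cannot cancel in most directions

**Lemma 3.** There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $W_1,\dots,W_N$ be i.i.d. $m\times J$ matrices with $\Pr[n_1(W_1)\ge3J/4]\ge1/2$. Then, with probability at least $c_1$, their sum has at least $c_1J$ singular values that are at least $c_1\sqrt N$.

*Proof.* **Step 1: Split a pool of samples.** Draw $2N$ copies and a uniformly random $N$-element set $\mathcal I$ of their indices. Let $S$ and $S'$ be the sums over $\mathcal I$ and its complement. Each has the law of the sum in the lemma.

Call $i$ good if $n_1(W_i)\ge3J/4$. With probability at least $1/2$, at least $N$ indices are good. Fix such a pool, let $\bar W$ be its mean, and put $D_i=W_i-\bar W$. We show that

$$\mathbb E_{\mathcal I}\big[n_{\sqrt N/20}(S)+n_{\sqrt N/20}(S')\big]\ge J/5120. \tag{8}$$

If $n_{1/2}(\bar W)\ge J/4$, this follows from $S+S'=2N\bar W$ and Weyl's inequality. Otherwise every good index has $n_{1/2}(D_i)\ge J/2$, which we now assume.

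**Step 2: Rescale on both sides.** Brouwer's theorem, applied on pairs of positive semidefinite contractions, gives a solution of

$$A_1=\Big(I+\frac1N\sum_iD_iA_2D_i^\top\Big)^{-1},\qquad A_2=\Big(I+\frac1N\sum_iD_i^\top A_1D_i\Big)^{-1}.$$

Put $L_i=N^{-1/2}A_1^{1/2}D_iA_2^{1/2}$ and $T=\sum_i\|L_i\|_F^2$. Then

$$\sum_iL_i=0,\qquad\sum_iL_iL_i^\top=I-A_1,\qquad\sum_iL_i^\top L_i=I-A_2.$$

Each of $A_1,A_2$ has at most $2T$ eigenvalues below $1/2$. Raising these eigenvalues to $1/2$ changes $L_i$ by rank at most $4T$. For good $i$, it follows that $n_{1/4}(\sqrt N L_i)\ge J/2-4T$. Summing over $N$ good indices gives $T\ge(J/2-4T)/16$, so $T\ge J/40$.

**Step 3: Compare two moments.** Let

$$L=\sum_{i\in\mathcal I}L_i=\frac1{2\sqrt N}A_1^{1/2}(S-S')A_2^{1/2}.$$

Since the $L_i$ sum to zero, $\mathbb E\|L\|_F^2=\frac{N}{2(2N-1)}T\ge T/4$.

For the fourth moment, (F5) lets us use $N$ independent uniform draws from the $L_i$. Write $\zeta,\zeta'$ for two such draws. They are centered, so expansion gives

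$$\mathbb E\|L\|_4^4\le N\,\mathbb E\|\zeta\|_4^4+N^2\Big(\|\mathbb E\zeta\zeta^\top\|_F^2+\|\mathbb E\zeta^\top\zeta\|_F^2+\mathbb E\|\zeta\zeta'^\top\|_F^2\Big).$$

The first term is at most $T/2$, because $\|L_i\|\le1$. Each term in parentheses is at most $T/(4N^2)$ by Step 2. Thus $\mathbb E\|L\|_4^4\le2T$.

Split the singular values of $L$ at $1/20$ and apply Cauchy–Schwarz:

$$\frac T4\le\frac J{400}+\sqrt{2T\,\mathbb E\,n_{1/20}(L)}.$$

Since $J/400\le T/8$, we get $\mathbb E\,n_{1/20}(L)\ge T/128\ge J/5120$. As $A_1,A_2$ are contractions, $n_{1/20}(L)\le n_{\sqrt N/10}(S-S')$. This proves (8).

Averaging over the pool gives $\mathbb E\,n_{\sqrt N/20}(S)\ge J/20480$. The count never exceeds $J$, so the lemma holds with $c_1=1/40960$. ∎

### B.5 Part 5: Proof of Theorem 2

Fix $j$ and put $J=\lceil2(j+p)/c_1\rceil$, so that $J\ge4p$. If $v\le j+p$ or $J>r/2$, then $v/(j+p)\le C$. In that case (2) follows from Lemma 2 with $\mathcal W=\operatorname{col}\bar Q$ and $n=N$. Assume from now on that $v>j+p$ and $J\le r/2$.

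**Step 1: The signal is small on $J$ directions.** Let $O(x)\in\mathbb R^{k\times J}$ contain orthonormal left singular vectors of $M(x)$ for its $J$ smallest singular values. It does not depend on the noise. The bias–variance decomposition and (6) give

$$\mathbb E\|U_\star^\top\bar QO\|_F^2\le J\alpha^2,\qquad\text{where }\ \alpha^2=\frac1N+C\,\frac{j+p}v.$$

By Markov's inequality, except with probability $c_1/4$, at most $c_1J/2$ singular values of $U_\star^\top\bar QO$ exceed $a=\sqrt8\,\alpha/c_1$.

**Step 2: The noise remains on these directions.** Let $P$ project onto $\operatorname{col}G$, and put $W_i=(I-P)Q_iO$.

The matrix $Q_1$ is an isometry on an $r$-dimensional subspace of $\mathbb R^k$. Apply Lemma 2 with $n=1$ to the image of that subspace. The subspace meets $\operatorname{col}O$ in dimension at least $J-p\ge3J/4$. Hence, with probability at least $3/4$, the event $\mathcal A$ holds and $n_{\delta/7}(W_1)\ge3J/4$.

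For a set of $x\in\mathcal A$ of probability at least $1/2$, this event has conditional probability at least $1/2$. Given $x$, the $W_i$ are i.i.d., so Lemma 3 applies to $7W_i/\delta$. Thus, with probability at least $c_1/2$, $\mathcal A$ holds and

$$n_b\big((I-P)\bar QO\big)\ge c_1J,\qquad\text{where }\ b=\frac{c_1\delta}{7\sqrt N}.$$

**Step 3: Count dimensions.** With probability at least $c_1/4$, the conclusions of both steps hold. There is then a subspace of $\mathbb R^k$, of dimension at least $c_1J/2\ge j+p$, on which

$$|P\bar Qz|\le a|z|,\qquad|(I-P)\bar Qz|\ge b|z|.$$

The map $\bar Q$ is injective there. So $\operatorname{col}\bar Q$ contains a $(j+p)$-dimensional subspace whose nonzero vectors all make an angle of at least $\vartheta=\arctan(b/a)$ with $\operatorname{col}G$.

Suppose that $\theta_j<\vartheta$. Then $\operatorname{col}\bar Q$ also contains an $(r-j+1)$-dimensional subspace on which all such angles are below $\vartheta$. The two dimensions sum to $k+1$, so the subspaces intersect, a contradiction. Since $b\le a$, we conclude that

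$$\sin^2\theta_j\ge\frac{b^2}{a^2+b^2}\ge\frac{c\delta^2}{N\alpha^2}\ge c\,\frac{\delta^2}N\min\Big\{N,\frac v{j+p}\Big\}.$$

As $v>j+p$, this proves (2).

**Step 4: Sum the angles.** If the columns of $\widehat G$ lie in $\operatorname{col}\bar Q$, then $\|\widehat G-G\|_F^2\ge\frac14\sum_j\sin^2\theta_j$. The sum over $j$ of the minima in (2) is at least $r$. It is also at least

$$\sum_{j=1}^r\frac v{j+p+v/N}\ge v\log\frac r{1+p+v/N}\ge v\log\Big(\frac12\min\Big\{N,\frac r{p+1}\Big\}\Big).$$

Averaging these two bounds and using $v=r\delta^2\le r$ gives (3). ∎

### B.6 Part 6: The upper bound in Theorem 1

Write $F(P)=\operatorname{pol}(P\Omega)$. For a rank-$r$ projector $P$, almost surely $F(P)F(P)^\top=P$. So Algorithm 1 is an admissible rule. We repeatedly use $r\delta^4=v^2/r\le2\Phi$.

**Lemma 4.** If all principal angles between rank-$r$ projectors $P$ and $\widehat P$ are at most $\theta$, then

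$$\mathbb E\|F(P)-F(\widehat P)\|_4^4\le C(1+\theta/\delta)^4\,\Phi.$$

*Proof.* Use principal vectors to join the subspaces by orthonormal bases $R(t)=R\cos(t\Theta)+R_\perp\sin(t\Theta)$, for $0\le t\le1$. Here $\Theta$ is diagonal and $\|\Theta\|\le\theta$.

The matrix $A(t)=R(t)^\top\Omega$ is standard Gaussian. Its derivative is $\Theta$ times a standard Gaussian matrix independent of $A(t)$. At the endpoints, $F=R(t)\operatorname{pol}A(t)$. Since $\|R(0)-R(1)\|_4^4\le r\theta^4$, it remains to compare $\operatorname{pol}A(0)$ with $\operatorname{pol}A(1)$.

*Inverse moments.* Fix $t$. Put $\rho_i=\underline s_i(A(t))$, $\eta=v/\sqrt k$ and $w_i=\max\{\rho_i,\eta\}^{-2}$. Then

$$(\mathbb Ew_i^2)^{1/2}\le\frac{Ck}{(i+p+v)^2}.$$

If $i+p\le5v$, this follows from $w_i\le\eta^{-2}$. Otherwise $i+p\ge6$. In that case apply (F3) to the first $r-i+1$ rows of $A(t)$, whose smallest singular value is at most $\rho_i$.

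*Smoothing.* Let $h(s)=\tanh(s/\eta)$, applied to singular values. Since $1-h(s)\le\min\{1,\eta/s\}$,

$$\mathbb E\|\operatorname{pol}A-h(A)\|_4^4\le\eta^4\sum_i\mathbb Ew_i^2\le\frac{Cv^4}{(p+v)^3}\le C\Phi.$$

*The derivative.* Apply (F4) to the symmetric dilation of $A$. In the singular bases of $A$, the derivative $Dh(A)[Z]$ has entries

$$\frac{h(\rho_i)-h(\rho_j)}{\rho_i-\rho_j}\,\frac{Z_{ij}+Z_{ji}}2+\frac{h(\rho_i)+h(\rho_j)}{\rho_i+\rho_j}\,\frac{Z_{ij}-Z_{ji}}2\qquad(j\le r),$$

and $h(\rho_i)Z_{ij}/\rho_i$ for $j>r$. On $[0,\infty)$, the function $h$ is increasing, concave and at most $\min\{1,s/\eta\}$. Both displayed quotients therefore lie in $[0,2\min\{w_i,w_j\}^{1/2}]$.

For standard Gaussian $Z$, this derivative is a sum of two matrices, each with independent centered Gaussian entries given $A$. For such a matrix with variances $b_{ij}$, Wick's formula gives

$$\mathbb E\|\cdot\|_4^4=\sum_i\Big(\sum_jb_{ij}\Big)^2+\sum_j\Big(\sum_ib_{ij}\Big)^2+\sum_{i,j}b_{ij}^2.$$

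The last sum is at most the first. For $i\le r$, the variances in row $i$ or column $i$ sum to at most $4\big((i+p)w_i+\sum_{j>i}w_j\big)$. This has $L^2$ norm at most $Ck/(i+p+v)$. In each of the other $p$ columns they sum to at most $\sum_jw_j$, which has $L^2$ norm at most $Ck/(p+v)$. Hence

$$\mathbb E\|Dh(A)[Z]\|_4^4\le Ck^2/(p+v).$$

The covariance of $\dot A(t)$ is at most $\theta^2I$. Adding independent Gaussian noise and applying Jensen's inequality gives

$$\mathbb E\Big\|\frac d{dt}h(A(t))\Big\|_4^4\le\frac{C\theta^4k^2}{p+v}\le C(\theta/\delta)^4\Phi.$$

Integrate over $t$ and add the smoothing errors at both endpoints. ∎

**Step 1: Compare with the noiseless message.** Fix $G\in\mathcal G$. Put $\epsilon_i=\sigma\|Z_i\|$, so that $\mathbb E\epsilon_i^4\le C\delta^4$ by (F2). Let $P,P'$ be the left and right rank-$r$ singular projectors of $G$, and let $P_i,P_i'$ be those of $G_i$. Since $s_{r+1}(G_i)\le\epsilon_i$ and $s_r(G)\ge1/2$,

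$$\|(I-P_i)G\|\le2\epsilon_i,\qquad\|P_i-P\|\le4\epsilon_i,\qquad\|P_i'-P'\|\le4\epsilon_i. \tag{9}$$

Applied to $G_1$ and to $\bar G$, these bounds also give the first two rows of Table 1.

Put $F=F(P)$ and define

$$D_i=Q_i-F,\qquad D_i'=B_i-F^\top G=D_i^\top G+\sigma Q_i^\top Z_i.$$

Apply Lemma 4 conditionally on $Z_i$, and use $\operatorname{rank}Q_i=r$. This gives

$$\mathbb E\|D_i\|_4^4+\mathbb E\|D_i'\|_4^4\le C\Phi. \tag{10}$$

**Step 2: Bound the product of the averages.** We have

$$\bar Q\bar B=\frac1N\sum_iP_iG_i-\frac1N\sum_iD_iD_i'+\bar D\bar D'.$$

By (10) and Hölder's inequality, each of the last two terms has expected squared Frobenius norm at most $C\Phi$.

For the first term, write $P_iG_i=G_i-(I-P_i)G_i(I-P_i')$. By (9), the matrix $(I-P_i)G(I-P_i')$ has rank at most $r$ and norm at most $8\epsilon_i^2$. Replacing $P_i,P_i'$ by $P,P'$ in $\sigma(I-P_i)Z_i(I-P_i')$ changes it by a matrix of rank at most $4r$ and norm at most $8\epsilon_i^2$. Thus

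$$P_iG_i=G+\sigma\big[Z_i-(I-P)Z_i(I-P')\big]+R_i,\qquad\|R_i\|_F\le24\sqrt r\,\epsilon_i^2.$$

The bracket is the orthogonal projection of $Z_i$ onto a fixed space of dimension at most $2mr$. These terms are independent and centered. Therefore

$$\mathbb E\|\bar Q\bar B-G\|_F^2\le C(v/N+\Phi). \tag{11}$$

**Step 3: Pass to the refreshed bases.** Define

$$\mathcal N=\bar B-\bar Q^\top G=\sigma F^\top\bar Z+\frac\sigma N\sum_iD_i^\top Z_i.$$

Since $\|D_i\|_F^2\le\sqrt{2r}\,\|D_i\|_4^2$, Cauchy–Schwarz and (10) give

$$\mathbb E\|\mathcal N\|_F^2\le2v/N+C\sqrt{r\delta^4\Phi}\le C(v/N+\Phi).$$

The matrix $\bar Q^\top G$ has rank at most $r$. By the Eckart–Young theorem, the rank-$r$ truncation $\widetilde U_r\widetilde U_r^\top\bar BVV^\top$ is within $\|\mathcal N\|_F$ of $\bar B$. Consequently,

$$UU^\top GVV^\top=\bar Q\,\widetilde U_r\widetilde U_r^\top(\bar B-\mathcal N)VV^\top$$

is within $2\|\mathcal N\|_F$ of $\bar Q\bar B$. Together with (11), this gives $\mathbb E\Delta\le C(v/N+\Phi)$ and completes the proof of Theorem 1. ∎
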